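# STRESS FORMULA TWO CLUMPS RANDOM RATINGS IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

We ask how many clumps Kruskal's stress formula two makes out of data without structure. Suppose that the dissimilarities are independent ratings on a fixed finite scale, that ties are preserved, and that the configuration is one-dimensional. With probability tending to one, every global minimizer puts all but $\varepsilon n$ of its $n$ points on $K(\varepsilon)$ locations, where $K$ does not depend on $n$. Formula one spaces the same points almost equally. Both statements also hold for random rankings in which a growing multiple of $n$ ranks is tied at either end. For rankings without ties we prove only an alternative: either there are such clumps, or $O(n)$ pairs carry a fixed share of the variance of the disparities. In $p$ dimensions, for large $n$, no clump holds more than a fraction of order $p^{-1/2}$ of the points.

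Key words: nonmetric scaling, unidimensional scaling, random rankings, degeneracy.

## Introduction

This paper is about the configurations that minimize the two loss functions of Kruskal (1964). De Leeuw and Stoop (1984) compared these functions by means of upper bounds. They conjectured that, if the fit is bad, formula one favors regular configurations and formula two favors clumps. Their evidence for the second conjecture was that clumps make the variance of the distances large, and they left it for further study.

We ask a sharper question. *If the data are pure noise, how many different positions does the solution use?* For random ratings in one dimension, with ties preserved, a bounded number of positions turns out to hold any prescribed fraction, less than one, of the points. The points in a clump coincide exactly, although nothing in the data singles out groups. This is Theorem 2, our main result. Theorems 1 and 3 are simpler comparisons, with formula one and with higher dimensions.

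The reason for the clumps is different from the one originally suggested. A short stretch of the line can be contracted to two positions at a cost of second order. Its points can then be divided between these positions in any way we like. At a minimum no division may gain much, and we show that a random matrix cannot meet this requirement on many scales at once.

Earlier results are of a different kind. De Leeuw (1984) showed that points with a positive disparity do not coincide at a local minimum of the usual stress. The effective dissimilarities for formula two can be negative, a situation studied algorithmically by Heiser (1991). The familiar degenerate solutions (Shepard, 1974) come from clustered data and have almost zero stress. For random rankings Levine (1978) gives Monte Carlo values of formula two. Buja, Logan, Reeds and Shepp (1994) found the continuous limit shapes for equal dissimilarities, and Damrich and Kobak (2026) proved stability of the planar one in metric scaling. We know of no earlier proof of clumping for random data.

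## Basic Notations and Definitions

There are $N=\binom n2$ pairs, and $\Delta=\{\delta_{ij}\}$ is a uniformly random ranking of them. Independent, identically distributed dissimilarities give such a ranking if their ties are broken at random. The admissible *disparities* form a closed convex cone of nondecreasing functions of the rank. It contains all constants and some nonconstant function. If ties are *preserved*, which is Kruskal's secondary approach, equal dissimilarities must have equal disparities.

For a configuration $X$, let $\bar d$ and $v(X)$ be the mean and the variance of the distances $d_{ij}(X)$, and let $\tau^2=v/(v+\bar d^{\,2})$. The square of *stress formula two*, $\sigma_2^2$, is the least mean squared difference between distances and admissible disparities, divided by $v$. *Stress formula one* is $\sigma_1=\tau\sigma_2$. A *clump* is a maximal set of coinciding points. Minimizers are always global.

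One-dimensional configurations are written as $x$. Let $r(x)$ be the correlation of the sorted coordinates with $1,\dots,n$. The proof of Theorem 2 of De Leeuw and Stoop gives

$$1-\tau^2(x)=(1-\kappa^2)\,r^2(x),\qquad \kappa^2=(n-2)/(3n).\tag{1}$$

Thus a centered $x$ with $v(x)=1$ has $\sum x_i^2\le 2n$ and $\bar d\le2$, if $n\ge8$.

A *score* is a sequence $f_1\le\dots\le f_N$ with mean zero and mean square one. It defines a symmetric hollow matrix $A$, a function $H$ and a number $\rho$ by

$$A_{ij}=n^{-1/2}f_{\delta_{ij}},\qquad H(X)=\frac1n\sum_{i<j}A_{ij}d_{ij}(X),\qquad \rho=\max\{H(x)\mid v(x)=1\}.$$

The correlation between the score and the distances is $n^{3/2}H/(Nv^{1/2})$. Moreover $1-\sigma_2^2$ is the square of the largest correlation with an admissible score, or zero if none is positive. We call $f$ *$\eta$-tame* if

$$\frac1N\sum_{|f_r|>\eta\sqrt n}f_r^2\le\eta^2 .\tag{2}$$

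Every score is 1-tame.

For sets of points we write $A(U,V)=\sum_{i\in U,\,j\in V}A_{ij}$. Let $\|A\|_I$ be the maximum of $|A(U,V)|$ over disjoint $U,V\subseteq I$. Halving $U$ at random shows that $|A(U,U)|\le4\|A\|_I$ for $U\subseteq I$. Also put $|A|_1=\sum_{i<j}|A_{ij}|$ and $\varphi(m)=m^{3/2}\{\log(e/m)\}^{1/2}$.

The letter $C$ denotes absolute constants unless stated otherwise. *With high probability* means with probability tending to one as $n\to\infty$. We use two standard inequalities.

*Bernstein's inequality.* A sum of martingale differences, bounded by $b$ and with total conditional variance at most $w$, exceeds $C(\sqrt{wt}+bt)$ in modulus with probability at most $2e^{-t}$ (Freedman, 1975). The bound for independent draws from a centered population also holds for draws without replacement (Hoeffding, 1963).

*Gaussian concentration.* A $\lambda$-Lipschitz function of a standard normal vector falls $t$ below its mean with probability at most $\exp\{-t^2/(2\lambda^2)\}$ (Boucheron, Lugosi and Massart, 2013).

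## Basic Results

The optimal score depends on the data. We therefore need estimates that hold for all scores at once.

**Lemma 1.** *Let $\eta=\eta_n\in(0,1]$. There is a random variable $Y=O_P(1)$ such that, with high probability, the following hold for all $\eta$-tame scores.*

*a: $H(x)\le C\varepsilon^{1/4}+\eta Y$ if $v(x)=1$ and some clump has at least $(1-\varepsilon)n$ points. In particular $\rho\le C+\eta Y$.*

*b: $\|A\|_I\le Cn\{\varphi(m)+\eta+n^{-1/20}\}$ if $|I|\le mn$ and $m\le1$.*

*Proof.* Truncate $f$ at $\pm\eta\sqrt n$ and center the result. This gives $f=f^0+b+e$, where $b$ is a constant and $e$ is the part cut off. By (2), $e$ has at most $n/2$ nonzero terms, $\sum|e_r|\le\eta N/\sqrt n$, and $|b|\le\eta/\sqrt n$. The sequence $f^0$ is nondecreasing, centered and bounded by $2\eta\sqrt n$. Its mean square is between $1-2\eta^2$ and $1$, and its matrix satisfies $|A-A^0|_1\le\eta n$.

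Round the terms of $f^0$ toward zero, to the values $\pm\{(1+n^{-.8})^k-1\}$. There are $O(n^{.8}\log n)$ relevant values, and a monotone sequence is determined by their multiplicities. So for large $n$ there are at most $\exp(n^{.9})$ outcomes. Choose one $f^0$ for each outcome, and call this collection the *net*. Each $A^0$ is within $2n^{.7}$, in the norm $|\cdot|_1$, of the matrix of its representative.

For $|I|=k$ apply Bernstein's inequality with $t=3k\log(en/k)+2n^{.9}$. A union bound over $k$, $U$, $V$ and the net proves part b.

We next show that, with high probability, for all $f^0$ and all $S$ with $k=|S|\le n/2$,

$$|A^0(S,S^c)|\le Cn(k/n)^{3/4}.\tag{3}$$

If $k\ge n^{.9}$, the same argument with $t=3k\log(en/k)$ gives the bound $Ck\log(en/k)$, which suffices.

If $k<n^{.9}$, write $f^0$ as a combination of the centered indicators of $\{\delta>r\}$, with weights $f^0_{r+1}-f^0_r$. Put $u=r/N$ and $t=4k\log n$. Simultaneously for all $r$ and $S$, the sum of such an indicator over the cut is at most $Ck\log n\,\{\sqrt{nu(1-u)}+1\}$ in modulus. By Chebyshev's inequality,

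$$\sum_r(f^0_{r+1}-f^0_r)\sqrt{u(1-u)}\le\int_{|y|\le2\sqrt n}\min(1,1/|y|)\,dy\le C\log n .$$

Thus $|A^0(S,S^c)|\le Ck\log^2n$, which again suffices.

Now center $x$, and let $S_y=\{i\mid x_i\le y\}$. The contribution of $f^0$ to $H(x)$ is $n^{-1}\int A^0(S_y,S_y^c)\,dy$. By (3) this is at most

$$C\int\min(\varepsilon,2/y^2)^{3/4}dy\le C\varepsilon^{1/4}.$$

The constant $b$ contributes at most $\eta$.

It remains to treat $e$. List the $n$ highest ranked pairs in decreasing order and regard them as a graph. Let $w_k$ be the sum of the degrees of the endpoints of the $k$th pair, and put $W=\max_k(w_1+\dots+w_k)/k$. The $w_k$ are exchangeable, with mean at most six. Their averages form a reversed martingale, so $P(W>y)\le6/y$.

The positive terms $e_{(k)}$ of $e$ decrease along the list. By Cauchy–Schwarz and summation by parts, they contribute at most

$$n^{-3/2}(2n)^{1/2}\Big(\sum_k w_ke_{(k)}^2\Big)^{1/2}\le\eta\sqrt W .$$

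The negative terms are treated in the same way. □

Let $G$ be a symmetric hollow matrix with independent centered normal entries of variance $1/n$. The next lemma is Lindeberg's replacement argument, as applied to spin glasses by Chatterjee (2005), made uniform over scores.

**Lemma 2.** *Let $\eta_n\to0$. Let $Z=\min_\pi\Psi_\pi$ be the minimum of $e^{O(n)}$ functions of a symmetric hollow matrix. Suppose that their first three derivatives with respect to any one entry are uniformly $O(1)$. Then $Z(A)=EZ(G)+o_P(n)$, uniformly over $\eta_n$-tame scores.*

*Proof.* As $Z$ is $O(1)$-Lipschitz for $|\cdot|_1$, we may replace $f$ by a member $f^0$ of the net. Generate $\Delta$ by ranking independent uniform variables $V_{ij}\in\{1,\dots,N\}$, with ties broken at random. Put $\tilde A_{ij}=n^{-1/2}f^0_{V_{ij}}$. The sets $\{\delta\le r\}$ and $\{V\le r\}$ are nested. Hence, uniformly in $f^0$,

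$$|A^0-\tilde A|_1\le4\eta\max_r\big|\#\{V_{ij}\le r\}-r\big|=O_P(\eta n).$$

The entries of $\tilde A$ are independent. Revealing them in turn writes $Z(\tilde A)-EZ(\tilde A)$ as a martingale. Its differences are bounded, and its total conditional variance is $O(n)$. Deviations proportional to $n$ thus have exponentially small probability, and a union bound over the net is allowed.

Finally, for $\lambda\ge1$, the function $-\lambda^{-1}\log\sum_\pi e^{-\lambda\Psi_\pi}$ is within $O(n/\lambda)$ of $Z$. Its second and third derivatives with respect to one entry are $O(\lambda^2)$. Replace the entries of $\tilde A$ by those of $G$, one at a time. The means agree, the variances differ by at most $2\eta^2/n$, and the third absolute moments are $O(\eta/n+n^{-3/2})$. Taylor's formula gives

$$|EZ(\tilde A)-EZ(G)|=O\{n/\lambda+\lambda^2n(\eta+n^{-1/2})\}.$$

Let $\lambda$ increase slowly. □

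Formula one is now easily dealt with.

**Theorem 1.** *For random rankings and any admissible cone of disparities:*

*a: $\tau^2(X)\{1-\sigma_2^2(X)\}=O_P(1/n)$, uniformly over all configurations in all dimensions.*

*b: Every one-dimensional minimizer of $\sigma_1$ has $1-r^2(x)=O_P(1/n)$.*

*Proof.* For a standard normal vector $\xi$ we have $d_{ij}(X)=\sqrt{\pi/2}\,E\,d_{ij}(X\xi)$. Thus $H(X)$ is at most $\rho\sqrt{\pi/2}$ times the root-mean-square distance of $X$. Lemma 1a with $\eta=1$ gives part a.

A one-dimensional minimizer has $\sigma_1^2\le\kappa^2$, and therefore $\tau^2\le\kappa^2+O_P(1/n)$. Part b follows from (1). □

## An Excursion

In this section there are no configurations. We show that the points of a Gaussian matrix cannot be ordered in a certain way. The method is a first moment count, in the tradition of the counts of metastable spin glass states by Tanaka and Edwards (1980).

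The count is almost balanced. Assigning a point to one of $k$ small blocks gives $k$ possibilities. Balancing its sums to the left and to the right costs a factor of about $k^{-1/2}$. Keeping its partial sums to the right negative costs another $k^{-1/2}$. The partial sums to the left decide the matter.

**Lemma 3.** *There is an $\alpha\in(0,1/4)$ with the following property, for all large even $q$ and all $s\ge q$. Let $P_1,\dots,P_q$ be disjoint blocks of $s$ points. Let $g_{ij}=g_{ji}$ be independent standard normal variables, one for each pair in different blocks. Put $M=\log^2q$, and call $i\in P_u$ good if*

$$g(i,P_{u+1}\cup\dots\cup P_w)\le M\sqrt s\quad\text{and}\quad g(i,P_{w'}\cup\dots\cup P_{u-1})\le M\sqrt s$$

*for all $w>u$ and all $w'<u$. Then the probability that at least $(1-\alpha)qs$ points are good is at most $q^{-(1/2+\alpha)qs}$.*

*Proof.* Call the sums $g(i,P_w)$ with $i\in P_u$ and $w>u$ the *right sums*. They are all independent.

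A standard normal random walk stays below $M$ for $k<q$ steps with probability at most $3M/\sqrt{k+1}$. To see this, embed it in Brownian motion. Either the motion stays below $2M$, which is handled by the reflection principle, or it rises by $M$ from the start of some unit interval. The second event has probability at most $2qe^{-M^2/2}$.

Summing over the possible exceptional sets, the probability that $(1-\alpha)qs$ points satisfy the conditions to the right is at most

$$(6M)^{qs}(q!)^{-s/2}q^{\alpha qs/2}\le(10M)^{qs}q^{-(1-\alpha)qs/2}.\tag{4}$$

For $u>q/2$ and $j\in P_u$, let $Y_j$ be the vector with coordinates $s^{-1/2}g(j,P_{u-k})$, $1\le k\le q/2$. These are independent standard normal vectors. Their average $\bar Y_u$ over $P_u$ is a function of the right sums. The residuals $Y_j-\bar Y_u$ are uncorrelated with the right sums, and thus independent of them.

The variable $s\sum_u|\bar Y_u|^2$ is chi-square with $q^2/4$ degrees of freedom. Except with probability $2^{q^2/8}q^{-2qs}\le q^{-qs}$, we therefore have

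$$\sum_u|\bar Y_u|^2\le8q\log q.\tag{5}$$

Condition on right sums for which (5) holds. Let $k$ range over the powers of four in $[M^2,q/2]$. For large $q$ their number is between $\frac12\log q$ and $\log q$. Put $T_ky=k^{-1/2}(y_1+\dots+y_k)$. The Gram matrix of these functionals has entries $2^{-|a-b|}$, so $\sum_k(T_ky)^2\le3|y|^2$. By (5), at least $\frac18q\log q$ pairs $(u,k)$ have $T_k\bar Y_u\ge-14$. Summing over these pairs, define

$$\Phi=\sum_{(u,k)}\sum_{j\in P_u}\min\big[1,\{T_k(Y_j-\bar Y_u)-15\}_+\big].$$

Each $T_k(Y_j-\bar Y_u)$ is centered normal with variance $1-1/s$. So the conditional mean of $\Phi$ is at least $c_0qs\log q$, for an absolute $c_0\in(0,1)$. By Cauchy–Schwarz, the squared Lipschitz constant of $\Phi$ is at most $3qs\log q$.

A good point has $T_kY_j\le1$ and contributes nothing. Hence the event of the lemma implies $\Phi\le\alpha qs\log q$. Take $\alpha=c_0^2/48$. Gaussian concentration bounds the conditional probability of this by $q^{-2\alpha qs}$. Multiplying by (4) and adding $q^{-qs}$ gives the result for large $q$. □

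Put $\beta=\alpha^2/10$ and fix a sufficiently large even $q$. Given $\theta\in(0,1]$ and an integer $L$, let $\nu$ be the largest multiple of $q^L$ not exceeding $\theta n/4$.

A *layout* is an ordered partition of the points into an initial set, then $q^L$ *leaves* of $\nu/q^L$ points each, and then a final set. It also specifies a number $z(P)\in n^{-1}\mathbb Z\cap[-n,n]$ for each leaf $P$. We write $P^-$ and $P^+$ for the sets of all points before and after $P$.

For $0\le l\le L$, group consecutive leaves into $q^l$ equal *blocks of level* $l$. Each has $m_ln$ points, where $m_l=\nu/(nq^l)$. A *run of level* $l\ge1$ is a union of consecutive blocks of level $l$ inside one block of level $l-1$.

Fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and satisfies $\chi(y)\le2y_+$. The *penalty* of a layout is

$$\Psi(A)=\frac1L\sum_{l=1}^L\ \sum_{I\text{ run of level }l}\ \sum_{i\in I}\chi\!\left(\frac{A(i,I)}{m_l^{1/2}}\right)+\sum_{P\text{ leaf}}\ \sum_{i\in P}\chi\!\left(\frac{|A(i,P^+)-A(i,P^-)-z(P)|}{m_L^{1/2-\alpha/4}}\right).\tag{6}$$

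**Lemma 4.** *Let $\eta_n\to0$, and fix $\theta$ and $L\ge L_0(\theta)$. With high probability, $\Psi(A)\ge\beta\nu/2$ for all layouts and all $\eta_n$-tame scores.*

*Proof.* There are at most $3^nq^{L\nu}n^{O(1)}$ layouts, and $\Psi\ge0$. By Lemma 2 it suffices to show that, with high probability, all layouts have $\Psi(G)>\beta\nu$.

Fix a layout. Put $D_{il}=m_l^{-1/2}G(i,P)$, where $P$ is the block of level $l\ge1$ that contains $i$. Consider a signed sum of all the $D_{il}$. If the last common block of $i$ and $j$ has level $l$, the coefficient of $\sqrt n\,G_{ij}$ is at most $4(m_ln)^{-1/2}$ in modulus. So the sum has variance at most $8\nu L$, and

$$P\Big(\sum|D_{il}|>\nu L\log q\Big)\le2^{\nu L}\exp(-\nu L\log^2q/16)\le q^{-2\nu L}.\tag{7}$$

Suppose that $\Psi(G)\le\beta\nu$ and that the event in (7) does not occur. For large $q$, at most $\beta\nu L$ pairs $(i,l)$ have $|D_{il}|>M-1$. At most $\beta\nu L$ pairs have $G(i,I)\ge m_l^{1/2}$ for some run $I\ni i$ of level $l$. For all other pairs, $i$ is good in its block of level $l-1$, in the sense of Lemma 3.

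Consequently the event of Lemma 3 occurs in blocks of levels $0,\dots,L-1$ whose sizes add up to at least $(1-2\beta/\alpha)\nu L$. These events involve disjoint sets of entries, and the number of blocks does not depend on $n$. The probability is therefore

$$O\big(q^{-(1/2+\alpha)(1-2\beta/\alpha)\nu L}\big).\tag{8}$$

In addition, at least $(1-\beta)\nu$ points have argument less than one in the second part of (6). Condition on all entries between points in the leaves. The variables $G(i,P^+)-G(i,P^-)$ are then independent and normal, with variance at least $1/2$. Since $m_L\le q^{-L}$, the conditional probability is at most

$$4^\nu q^{-(1/2-\alpha/4)(1-\beta)\nu L}.\tag{9}$$

The coefficients of $-\nu L$ in (8) and (9) add up to at least $1+\alpha/2$. Summing over layouts gives a probability of at most $n^{O(1)}3^n4^\nu q^{-\alpha\nu L/2}$. Because $\nu\sim\theta n/4$, this tends to zero if $L$ is large. □

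## Results in One Dimension

**Theorem 2.** *There are an absolute constant $c>0$, and for each $\varepsilon>0$ a number $K(\varepsilon)$, with the following property. Let $\eta_n\to0$. With high probability, for every $\eta_n$-tame score, every one-dimensional configuration that maximizes the correlation with that score satisfies:*

*a: its $K(\varepsilon)$ largest clumps contain at least $(1-\varepsilon)n$ points,*

*b: no clump contains more than $(1-c)n$ points.*

*Proof.* Center $x$, scale it to $v(x)=1$, and number the points so that $x_1\le\dots\le x_n$. Then $H(x)=\rho$, and by Lemma 1a we may assume $\rho\le C$. The proof has five steps.

*Step 1: conditions for a maximum.* Define the hollow matrix $R$ and its cut function by

$$R_{ij}=A_{ij}-\frac{\rho n}{N}\{d_{ij}(x)-\bar d\},\qquad \Gamma(S)=R(S,S^c).$$

For every $y$ we have $H(y)\le\rho\,v(y)^{1/2}\le\frac12\rho\{1+v(y)\}$. Expand the variance around $d(x)$, and use

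$$\sum_{i<j}\{d_{ij}(y)-d_{ij}(x)\}^2\le n|y-x|^2.$$

This gives

$$\sum_{i<j}R_{ij}\{d_{ij}(y)-d_{ij}(x)\}\le2\rho|y-x|^2.\tag{10}$$

Let $S_t=\{1,\dots,t\}$. If $x_t<x_{t+1}$, this gap can be changed slightly in either direction. Then (10) gives $\Gamma(S_t)=0$. It follows that $\sum R_{ij}d_{ij}(x')=0$ whenever $x'$ is a nondecreasing function of $x$.

Take $I=\{u+1,\dots,w\}$, with length $\ell(I)=x_w-x_{u+1}$, and split it into two sets $U$ and $V$. We claim that

$$\Gamma(S_u\cup U)\le2\rho|I|\,\ell(I).\tag{11}$$

Obtain $y$ by moving $U$ to $x_{u+1}$ and $V$ to $x_w$. Obtain $x'$ by contracting the interval $[x_{u+1},x_w]$ to a point. The distances of $y$ are those of $x'$, increased by $\ell(I)$ across the cut $S_u\cup U$. So the left side of (10) is $\ell(I)\,\Gamma(S_u\cup U)$, and the right side is at most $2\rho|I|\ell(I)^2$. This proves (11) if $\ell(I)>0$. If $\ell(I)=0$, translate the complement of $S_u\cup U$ slightly to the right instead.

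Expanding the cuts gives two identities, in which $I^-=S_u$ and $I^+=S_w^c$:

$$\Gamma(S_u\cup U)+\Gamma(S_u\cup V)=\Gamma(S_u)+\Gamma(S_w)+2R(U,V),$$

$$\Gamma(S_u\cup U)-\Gamma(S_u)=R(U,I^+)-R(U,I^-)+R(U,V).$$

Put $\omega=2\rho|I|\ell(I)+|\Gamma(S_u)|+|\Gamma(S_w)|$. The first identity and (11) give

$$R(U,V)\le\omega,\qquad |\Gamma(S_u\cup U)|\le\omega+2\|R\|_I.\tag{12}$$

Apply the second identity to the set on which $R(i,I^+)-R(i,I^-)$ is positive, and to its complement in $I$. This gives

$$\sum_{i\in I}|R(i,I^+)-R(i,I^-)|\le4\omega+6\|R\|_I.\tag{13}$$

Finally let $U_0=\{i\in I\mid R(i,I)>0\}$. Put each of its points in $U$ independently with probability $\lambda\in(0,1]$. The mean of $R(U,V)$ is $\lambda R(U_0,I)-\lambda^2R(U_0,U_0)$. By (12),

$$\sum_{i\in I}R(i,I)_+\le\omega/\lambda+4\lambda\|R\|_I.\tag{14}$$

*Step 2: choice of a layout.* Put $\varepsilon_0=\beta/(100q^2)$. In this step and the next we prove the following statement.

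> (∗) For each $\theta\in(0,1]$ there is a $\gamma(\theta)\in(0,\theta)$ such that, with high probability, in every stretch of $\lceil\theta n\rceil$ consecutive points a fraction at least $\varepsilon_0$ lies in clumps of more than $\gamma n$ points.

We take $\gamma=(\theta q^{-L}/5)^2$, with $L$ chosen below. Thus $\gamma\le m_L^2$ for large $n$.

Call $t$ *fine* if the clump of point $t$ has at most $\gamma n$ points. If $I$ is a clump, then $\omega=0$. Hence (12) and Lemma 1b give $|\Gamma(S_t)|\le C\gamma n$ for fine $t$ and large $n$.

Suppose that a stretch violates (∗). Choose $t$ uniformly from its second quarter, and cut $J=\{t+1,\dots,t+\nu\}$ into consecutive leaves. Call a run $\{u+1,\dots,w\}$ fine if $u$ and $w$ are fine. Leaves are runs too.

A given run fails to be fine with probability at most $10\varepsilon_0$. Each point lies in at most $q^2$ runs of each level. So, for some $t$, the runs and leaves that are not fine contribute at most

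$$20\varepsilon_0q^2\nu=\beta\nu/5\tag{15}$$

to the penalty (6), whatever the numbers $z(P)$ are. Fix this $t$.

*Step 3: the fine runs.* Let $C_1$ denote constants that may depend on $\theta$, but not on $L$ or $n$. There are at least $\theta n/5$ points on either side of $J$, so $|x_i|\le C_1$ on $J$. Therefore $|R_{ij}-A_{ij}|\le C_1/n$ for $i,j\in J$.

Let $I$ be a fine run of level $l$, and write $m=m_l$. By Step 2 and Lemma 1b, for large $n$,

$$\omega\le C_1n\{m\ell(I)+m^2\},\qquad\|R\|_I\le C_1n\varphi(m).$$

Taking $\lambda=m^{1/4}$ in (14) gives

$$\sum_{i\in I}A(i,I)_+\le C_1n\{m^{3/4}\ell(I)+m^{1/4}\varphi(m)\}.$$

There are at most $q/m$ runs of level $l$, and their lengths add up to at most $C_1$. So the fine runs contribute to the first part of (6) at most

$$\frac{C_1n}{L}\sum_{l=1}^Lm_l^{1/4}\{\log(e/m_l)\}^{1/2}\le\frac{C_1n}{L}.\tag{16}$$

Now let $P$ be a fine leaf. The difference between $A(i,P^+)-A(i,P^-)$ and $R(i,P^+)-R(i,P^-)$ is bounded by $C_1$. It varies by at most $3\rho\,\ell(P)$ as $i$ ranges over $P$. Let $z(P)$ be one of its values, rounded to $n^{-1}\mathbb Z$. By (13),

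$$\sum_{i\in P}|A(i,P^+)-A(i,P^-)-z(P)|\le C_1n\{m_L\ell(P)+\varphi(m_L)\}.$$

So the fine leaves contribute to the second part of (6) at most

$$C_1n\,m_L^{\alpha/4}\{\log(e/m_L)\}^{1/2}.\tag{17}$$

Choose $L\ge L_0(\theta)$ so large that (16) and (17) add up to less than $\beta\nu/5$. Together with (15) this gives $\Psi(A)<\beta\nu/2$. This contradicts Lemma 4, and (∗) follows.

*Step 4: proof of part a.* Assume $\varepsilon<1$. Put $\gamma_0=1$, $\theta_j=\varepsilon\gamma_j/4$ and $\gamma_{j+1}=\gamma(\theta_j)$. Let $a_j$ be the fraction of points in clumps of at most $\gamma_jn$ points.

These points form at most $2/\gamma_j$ sets of consecutive indices. If $a_j>\varepsilon$, at least $\varepsilon n/2$ of them can be divided into disjoint stretches of $\lceil\theta_jn\rceil$ points. Then (∗) gives $a_{j+1}\le a_j-\varepsilon_0\varepsilon/2$.

Hence $a_j\le\varepsilon$ for $j=\lceil2/(\varepsilon_0\varepsilon)\rceil$, and we take $K=\lceil1/\gamma_j\rceil$. Only finitely many values of $\theta$ have been used, and they depend on $\varepsilon$ alone.

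*Step 5: proof of part b.* Put $\lfloor n/2\rfloor$ points in a set $S$. Put each other point in $S^c$ if the sum of its entries in $G$ with these points is positive, and in $S$ otherwise. Then $EG(S,S^c)\ge n/8$ for large $n$.

By Lemma 2, with high probability every tame score has a cut with $A(S,S^c)\ge n/10$. The indicator of this cut is a configuration with $v\le1/4$, so $\rho\ge1/5$. Now apply Lemma 1a. □

**Corollary.** *With high probability, every one-dimensional minimizer of $\sigma_2$ satisfies a and b of Theorem 2 in each of the following cases.*

1. *The dissimilarities are independent draws from a fixed nondegenerate distribution on a finite scale, and ties are preserved.*
2. *The ranking is random, the $k_n$ lowest ranks are tied, and so are the $k_n$ highest. Here $k_n/n\to\infty$, $k_n\le N/2$, and ties are preserved.*
3. *The ranking is random, and the disparities are nondecreasing affine functions of the rank.*

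*For random rankings without ties and with unrestricted monotone regression, each $\varepsilon>0$ has an $\eta>0$ with the following property. For large $n$, with probability at least $1-\varepsilon$, every one-dimensional minimizer either satisfies a and b, or has at most $n/(2\eta^2)$ pairs that carry more than a fraction $\eta^2$ of the variance of its disparities.*

*Proof.* For any score, $A(S,S^c)$ has mean zero and positive variance if $S$ is uniformly random. So the minimum of $\sigma_2$ is less than one, and the optimal disparities are not constant. A minimizer maximizes the correlation with its own standardized disparities.

If $k$ ranks are tied at both ends, every admissible score is bounded by $\sqrt{N/k}$. In case 1 we can take $k$ proportional to $N$, with high probability. In case 3 the score is bounded by $\sqrt3$. Thus Theorem 2 applies in all three cases.

If the last assertion failed for every $\eta$, a diagonal choice of $\eta_n\to0$ would contradict Theorem 2. Here we use that at most $N/(\eta^2n)$ terms of a score exceed $\eta\sqrt n$ in modulus. □

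In cases 1 to 3 some clump has a fraction at least $a=1/\{2K(\tfrac12)\}$ of the points. This forces $1-r^2(x)\ge a^3-o(1)$. By (1), the value of $\tau$ for formula two stays a fixed distance above its minimum. By Theorem 1, its value for formula one converges to that minimum.

## Results in More Dimensions

A preference for large $\tau$ does not persist when there are many dimensions.

**Theorem 3.** *Let the dissimilarities be independent draws from a fixed nondegenerate distribution, and use monotone regression with any ties preserved. For each $\varepsilon>0$ there is a $C_\varepsilon$, independent of $p$, with the following property. For fixed $p$ and large $n$, with probability at least $1-\varepsilon$, every $p$-dimensional minimizer of $\sigma_2$ has $\tau^2\le C_\varepsilon/p$. In particular no clump has more than $1+n(C_\varepsilon/p)^{1/2}$ points.*

*Proof.* By Theorem 1a it suffices to find a configuration with $1-\sigma_2^2\ge p/(20n)$. Let $\xi_{ij}$ be the standardized indicator that the dissimilarity exceeds a fixed nontrivial threshold.

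Divide $2p\lfloor n/(4p)\rfloor$ points equally over the unit vectors $\pm e_k$. For any other point $i$, let $W_{ik}$ be the sum of $\xi_{ij}$ over the points at $-e_k$, minus the sum over those at $e_k$. Put $x_{ik}=p^{-1/2}\operatorname{sign}W_{ik}$, tossing a coin at zero. These signs are independent and symmetric.

The distance from $x_i$ to $\pm e_k$ has the form $a\mp b\operatorname{sign}W_{ik}$, with $b\ge(2p)^{-1/2}$. The $\xi_{ij}$ within either group of points are independent of the configuration. By the central limit theorem and the law of large numbers,

$$\sum_{i<j}\xi_{ij}(d_{ij}-\bar d)=b\sum_{i,k}|W_{ik}|+O_P(n)\ge\{(8\pi)^{-1/2}-o_P(1)\}\,n^{3/2}.$$

Also $(d_{ij}-\sqrt2)^2\le2\langle x_i,x_j\rangle^2$, so $v\le2/p+o_P(1)$. The squared correlation is therefore at least $\{1-o_P(1)\}\,p/(4\pi n)$.

Finally, by Cauchy–Schwarz, $\tau^2$ is at least the fraction of distances that are zero. This gives the bound on the clumps. □

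## Conclusion

For random ratings in one dimension, with ties preserved, both expectations of De Leeuw and Stoop are correct. Formula one gives nearly equal spacing. Formula two collects nearly all points in a bounded number of exact clumps, of which at least two contain a fixed fraction of the points. Well-defined groups in such a solution are therefore no evidence of groups in the data.

The results have three limitations. First, the bound on $K$ is enormous, and we have said nothing about small $n$ or about local minima. Second, for rankings without ties, which is the setting of De Leeuw and Stoop, we have not decided which alternative of the Corollary occurs. Tying $n\log n$ ranks at each end, a vanishing fraction of all ranks, is enough to force the clumps. Third, inequality (11) uses the fact that distances on a line are sums of nested cuts. Theorem 3 limits the size of the clumps for large $p$, but we do not know whether clumps of size proportional to $n$ occur in two or three dimensions.
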